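# The Exact Limit of Orthogonal Series Amendment at a Jump in Hammerstein Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—A polynomial model of the nonlinearity in a Hammerstein system is corrected by an orthogonal series computed from $k$ ordered observations. The input is i.i.d. uniform, the noise has short memory, and the error of the model is a unit jump plus a bounded polynomial of degree less than $p$. The mean integrated squared error is divided by the total noise variance, maximized over the polynomial and averaged over the jump position. We show that its infimum over all nonrandom orthonormal systems, which may depend on $k$, and all rules for keeping or discarding terms is $(2c_p+o(1))k^{-1}\ln k$. The constant $c_1\approx1.277$ is given by a sloshing eigenvalue and is out of reach for the Haar system. For $p\ge2$ the constant is larger, is given by a variational problem, and does not depend on $p$.**

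***Index Terms*—Hammerstein system, lower bound, order statistics, polynomial models, tight frames, uncertainty principle, vanishing moments.**

## I. Introduction

Śliwiński, Rozenblit, Marcellin and Klempous [1] correct a polynomial model of a Hammerstein nonlinearity by a wavelet series, with coefficients estimated from order statistics; cf. [2]. For nonlinearities with jumps they obtain the error rate $k^{-1/2}$. They describe it as the best possible, and as available, among orthogonal expansions, only to compactly supported wavelets.

Selecting the terms adaptively is known to be faster. An ideal selection of wavelet terms gives $O(k^{-1}\ln k)$ for piecewise polynomials [3]. In the other direction, Kashin [4], [5] proved that in no orthonormal system can the worst-case $n$-term error for step functions decay faster than geometrically. These results do not identify the best expansion or its error. Nor do they show what it costs to accommodate the polynomial, which is the purpose of the vanishing moments in [1].

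We answer these questions for a uniform input and a single jump, keeping the coefficient estimates of [1]:

- We find the asymptotically exact minimum error over all orthonormal systems and all selections of terms.
- We construct systems that approach it and strictly improve on the Haar system.
- We show that an unknown linear term raises the minimum, while terms of any higher fixed degree cost nothing more.

The lower bound applies a sharp uncertainty inequality to the primitives of the basis functions. Multiplicative inequalities were used for lower bounds on orthonormal systems in [6]. The construction uses Calderón's formula [7], Alpert's basis [8] and Naimark's dilation [9]. The benefit of translation-invariant frames in denoising is known from [10], and wavelets are designed from a different uncertainty criterion in [11]. To our knowledge, the constants below have not been obtained before.

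## II. Assumptions and Preliminaries

We observe $(x_s,y_s)$, $s=1,\dots,k$, where

$$y_s=\sum_{i\ge0}\lambda_i m(x_{s-i})+z_s. \tag{1}$$

The target is $\mu(x)=E(y_s\mid x_s=x)$. We assume the following.

1) The inputs are i.i.d. and uniform on $[0,1]$.
2) The noise is $z_s=\sum_i b_ie_{s-i}$, with $\sum|b_i|<\infty$ and $Ez_s^2>0$. The $e_s$ are i.i.d., centered and independent of the input, and $Ee_s^8<\infty$.
3) The dynamics satisfies $\lambda_0=1$, $\sum|\lambda_i|<\infty$ and $\sum\lambda_i\ne0$.
4) For a known polynomial pre-model $\tilde\mu$,
$$\mu=\tilde\mu+f_{t,q},\qquad f_{t,q}=q+1_{[0,t]}.$$
Here $t\in[0,1]$ is unknown, and $q$ is an unknown polynomial of degree less than $p$ with $|q|,|q'|\le q_0$ on $[0,1]$. The numbers $p\ge1$ and $q_0\ge2$ are fixed.

The condition $\sum\lambda_i\ne0$ ensures that every such $\mu$ comes from some $m$. We can write $y_s=\mu(x_s)+\eta_s$, where

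$$\eta_s=z_s+\sum_{i\ge1}\lambda_i\,[\mu(x_{s-i})-E\mu(x_1)].$$

The total noise variance $v=v(t,q)=E\eta_s^2$ lies between two positive constants. Throughout, $L=\ln k$, $\|\cdot\|$ is the $L_2$ norm, and functions on $[0,1]$ are extended by zero.

### A. Two Extremal Constants

For a real, compactly supported $F\in H^1(\mathbb R)$, with $\hat F(\omega)=\int F(x)e^{-i\omega x}dx$, put

$$\mathcal E(F)=\int_0^\infty\omega|\hat F(\omega)|^2d\omega=\iint F'(x)F'(y)\ln\frac1{|x-y|}\,dx\,dy.$$

Then $\sqrt{\mathcal E}$ is a norm, and $\mathcal E(F)\le\pi\|F\|\|F'\|$. Define

$$\kappa_1=\sup_{F\ne0}\frac{\mathcal E(F)}{|\{F\ne0\}|\,\|F'\|^2},\qquad
\kappa_2=\sup_{F\ne0,\ \int F=0}\frac{\mathcal E(F)}{|\{F\ne0\}|\,\|F'\|^2}, \tag{2}$$

$$c_1=\frac1{\kappa_1},\qquad c_p=\frac12\Big(\frac1{\kappa_1}+\frac1{\kappa_2}\Big)\quad\text{for all }p\ge2. \tag{3}$$

*Proposition 1:* The constant $\kappa_1$ is the largest eigenvalue of the form with kernel $\ln(1/|x-y|)$ on zero-mean functions in $L_2[0,1]$. Moreover, $\kappa_1\ge3/4$ and $0<\kappa_2\le1/2$.

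*Proof:* Call the eigenvalue $\kappa$. The primitive of an eigenfunction shows that $\kappa_1\ge\kappa$. Conversely, let $F_n$ be the restrictions of $F$ to the components of $\{F\ne0\}$, of lengths $a_n$. By scaling and Cauchy–Schwarz,

$$\sqrt{\mathcal E(F)}\le\sum\sqrt{\kappa a_n}\,\|F_n'\|\le\Big(\kappa\sum a_n\Big)^{1/2}\|F'\|.$$

The choice $F'=\sqrt3(2x-1)1_{[0,1]}$ gives $\mathcal E(F)=-2\int_0^1(1-3u+2u^3)\ln u\,du=3/4$.

If $\int F=0$, place the $F_n$ side by side. This gives a zero-mean periodic function of period $a=\sum a_n$. Wirtinger's inequality yields $\|F\|\le a\|F'\|/(2\pi)$, so $\kappa_2\le1/2$. ∎

## III. Identification Algorithm

Let $x_{(1)}<\dots<x_{(k)}$ be the ordered inputs, with $x_{(0)}=0$ and $x_{(k+1)}=1$. Let $y_{[l]}$ and $\eta_{[l]}$ be the values paired with $x_{(l)}$. Put $I_l=(x_{(l-1)},x_{(l)}]$ and $\hat y=\sum_{l\le k}y_{[l]}1_{I_l}$.

For a nonrandom orthonormal system $\{\psi_j\}\subset L_2[0,1]$ and a random index set $\hat S$, the amended model is

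$$\hat\mu=\tilde\mu+\sum_{j\in\hat S}\hat\beta_j\psi_j,\qquad
\hat\beta_j=\sum_{l=1}^ky_{[l]}\int_{I_l}\psi_j-\langle\tilde\mu,\psi_j\rangle. \tag{4}$$

This class contains the algorithm of [1], hard thresholding, and block or tree selection. Its error is measured by

$$\mathcal R_k=\int_0^1\sup_q\frac{\mathrm{MISE}(t,q)}{v(t,q)}\,dt,\qquad \mathrm{MISE}=E\|\hat\mu-\mu\|^2. \tag{5}$$

### A. A Nearly Optimal System

Fix $\gamma>0$ and let $k$ be large. The claims made in the following steps are verified in Appendix B.

*Step 1: Two wavelets.* Choose smooth $G_1,G_2$, where $G_i$ vanishes outside a finite union $A_i$ of bounded intervals. We require that $g_i=G_i'$ have unit norm, that $g_2$ have $\max(p,2)$ vanishing moments, and that

$$|A_i|/\mathcal E(G_i)\le1/\kappa_i+\gamma. \tag{6}$$

For $\alpha=(i,a,b)$ with $a>0$, put $g_\alpha(x)=a^{-1/2}g_i((x-b)/a)$. Let $H_\alpha$ be the closed convex hull of $b+aA_i$.

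*Step 2: Joining them at scale $k^{-1/2}$.* Let $Y_1,Y_2$ be independent, with densities $|\hat g_i(u)|^2/(u\,\mathcal E(G_i))$ on $u>0$. For $p\ge2$ set

$$\theta_1(a)=P(aY_2\le k^{-1/2}),\qquad\theta_2(a)=P(aY_1>k^{-1/2}).$$

For $p=1$ set $\theta_1=1$ and $\theta_2=0$. With $d\Lambda=\theta_i(a)\,da\,db/(a^2\mathcal E(G_i))$, summed over $i$, we have

$$\int\langle f,g_\alpha\rangle^2d\Lambda=\|f\|^2,\qquad f\in L_2(\mathbb R). \tag{7}$$

*Step 3: A finite frame.* Let $\mathcal T=2^{-K}\mathbb Z\cap[0,1]$, where $k\le2^K<2k$, and let $\ell\in[1/L,2/L)$ be a power of two. Let $\mathcal F^+$ consist of the piecewise polynomials on $[0,1]$ of degree less than $p$ with breakpoints in $\mathcal T$. Let $\mathcal F$ be the subspace with interior breakpoints only in $[\ell,1-\ell]$, and let $\Pi$ project onto $\mathcal F$.

For $\tau\in\mathcal T$, let $\mathcal A(\tau)$ contain every $\alpha$ for which $H_\alpha$ contains $0$ or $1$. Add those $\alpha$ with $H_\alpha\subset(0,1)$ and $a\ge1/k$ for which

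- $\tau\in b+aA_i$, if $\tau\in[\ell,1-\ell]$;
- $H_\alpha$ contains $\ell$ or $1-\ell$, if $\tau\notin[\ell,1-\ell]$.

The sets $\mathcal A(\tau)$ generate a finite partition of the parameter space. On each part, the form $f\mapsto\int\langle f,\Pi g_\alpha\rangle^2d\Lambda$ has finite rank. Write it as a finite sum $\sum\langle f,\phi_j\rangle^2$ with $\phi_j\in\mathcal F$.

Append Alpert's orthonormal basis of $\mathcal F^+\ominus\mathcal F$. It has $p$ functions for each dyadic interval longer than $2^{-K}$ in $[0,\ell]$ or $[1-\ell,1]$. They are supported on that interval, are polynomial on its halves, and have $p$ vanishing moments.

By (7), the resulting family $\{\phi_j\}_{j\le M}$ is a Parseval frame of $\mathcal F^+$, that is, $\sum\langle f,\phi_j\rangle^2=\|f\|^2$ there. Let $S(\tau)$ index the functions coming from $\mathcal A(\tau)$ and the Alpert functions whose interval has $\tau$ in its interior.

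*Step 4: Orthonormalization.* Choose orthonormal $\chi_1,\dots,\chi_M\perp\mathcal F^+$ with $\sum_n\sup_x|\int_0^x\chi_n|^2\le k^{-3}$. This is possible because the primitives of any infinite orthonormal sequence tend to zero uniformly. The Gram matrix $\Gamma$ of the $\phi_j$ satisfies $0\preceq\Gamma\preceq I$. Hence

$$\psi_j=\phi_j+\sum_n\big[(I-\Gamma)^{1/2}\big]_{jn}\chi_n \tag{8}$$

is an orthonormal system.

*Step 5: Selection.* Let $P_0$ project onto the polynomials of degree less than $p$. Take $\hat S=S(\hat\tau)$, where

$$\hat\tau\in\arg\min_{\tau\in\mathcal T}\big\|(I-P_0)(\hat y-\tilde\mu-1_{[0,\tau]})\big\|. \tag{9}$$

## IV. Algorithm Properties

### A. Lower Bound

*Theorem 1:* Let Assumptions 1–4 hold. For any sequence of nonrandom orthonormal systems and any selections $\hat S$, even ones that use the true $t$ and $q$, the estimates (4) satisfy

$$\liminf_{k\to\infty}\frac{k}{\ln k}\,\mathcal R_k\ge2c_p.$$

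*Proof:* See Appendix A. ∎

The functions $\psi_j$ need not be smooth, bounded or localized.

### B. Attainability

*Theorem 2:* Let Assumptions 1–4 hold. The system (8), which depends only on $k$, $p$ and $\gamma$, together with the selection (9), satisfies

$$\limsup_{k\to\infty}\frac{k}{\ln k}\,\mathcal R_k\le2(c_p+\gamma).$$

Hence the infimum of $\mathcal R_k$ over the class (4) is $(2c_p+o(1))k^{-1}\ln k$.

*Proof:* See Appendix B. ∎

Three consequences follow.

- The dynamics and the noise correlation affect the limit only through $v$.
- The Haar system is not optimal, even for $p=1$. Its lower limit is at least $2/\ln2$ (Remark 3), whereas $c_1\le4/3<1/\ln2$.
- We have $c_1<c_2=c_3=\cdots$. A linear term forces a second vanishing moment at scales above $k^{-1/2}$, which are half of the relevant scales. Higher moments can be cancelled by small, distant pieces of the wavelet.

*Remark 1:* The variance of $\hat\beta_j$ reflects only the part of $\psi_j$ that the sample resolves. An orthonormal system can therefore act as a redundant frame, which is what (8) exploits. The same constants govern the ideal risk of frames, with no sampling model involved.

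*Corollary 1:* Over all Parseval frames $\{\phi_j\}$ of $L_2[0,1]$,

$$\inf\int_0^1\sup_q\sum_j\min\Big\{\langle f_{t,q},\phi_j\rangle^2,\frac{\|\phi_j\|^2}{k}\Big\}\,dt=(c_p+o(1))\frac{\ln k}{k}.$$

*Proof:* See the end of Appendix B. ∎

*Remark 2:* Theorem 1 concerns the class (4). By (11) and (17) below, a direct parametric fit of a step and a polynomial has error $O(1/k)$. The logarithm is thus the price of the series form of the amendment.

## V. Numerical Illustration

The eigenproblem in Proposition 1 describes the sloshing of a liquid half-space under a lid with a strip opening. For an opening of half-width one, the lowest eigenvalue is $\nu_1\approx2.006$, and the lowest one with a symmetric mode is $\nu_2\approx3.453$ [12].

Thus $\kappa_1=\pi/(2\nu_1)\approx0.783$. The primitive of a symmetric zero-mean mode has zero integral, so $\pi/(2\nu_2)\le\kappa_2\le1/2$. These decimal values play no role in the proofs.

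| Case | Coefficient of $2k^{-1}\ln k$ |
|---|---|
| Optimum, $p=1$ | $\approx1.277$ |
| Haar system | at least $1/\ln2\approx1.443$ |
| Optimum, every $p\ge2$ | between $1.63$ and $1.74$ |

For comparison, the experiment in [1] uses $p=5$, so nine wavelets at each fine scale cover a typical point. Keeping all of them down to scale $1/k$ means about $12.98\ln k$ terms. Our construction keeps frame elements whose squared norms total less than $1.74\ln k$, for small $\gamma$ and large $k$.

## VI. Conclusion

For a uniform input and a residual consisting of one jump and a polynomial, the amendment of [1] can be improved from order $k^{-1/2}$ to $2c_pk^{-1}\ln k$ in the criterion (5). No orthonormal system or selection of terms does asymptotically better. We have not determined whether $\kappa_2=\pi/(2\nu_2)$. The results are asymptotic, and no claim is made about moderate sample sizes.

## Appendix A: Proof of Theorem 1

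Constants $C$ and terms $o(\cdot)$ are uniform in $t$, $q$ and the orthonormal system. For random variables, $\|\cdot\|_8$ is the $L_8$ norm.

### A. The Noise After Sorting

Let $X$ be the vector of ordered inputs. Let $D$ be $\sqrt k$ times the uniform distance between their empirical and true distribution functions. Then $P(D>u)\le2e^{-2u^2}$ [13]. Write

$$\hat y-\mu=\zeta+\xi,\qquad\zeta=\sum_{l\le k}\eta_{[l]}1_{I_l},\qquad V(\phi)=\sum_{l\le k}\Big(\int_{I_l}\phi\Big)^2.$$

The length $\Delta(x)$ of the spacing containing $x$ satisfies $E\Delta(x)\le2/k$ and $E\Delta(x)^r\le C_rk^{-r}$. Also,

$$V(\phi)\le\int\phi^2\Delta,\qquad\|\xi\|^2\le C\Big(\Delta(t)+\Delta(1)+\int\Delta\Big). \tag{10}$$

*Lemma 1:*

(a) $E(\langle\zeta,\phi\rangle^8\mid X)\le C(1+D)^8V(\phi)^4$.

(b) Let $X$-measurable functions $\phi_j$ satisfy $\sum\langle f,\phi_j\rangle^2\le\|f\|^2$ for all $f$, and put $Z=\sum V(\phi_j)$. Then

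$$\Big|\sum_jE(\langle\zeta,\phi_j\rangle^2\mid X)-vZ\Big|\le C(1+D^2)\sqrt{Z/k}.$$

*Proof:* Put $a_s=\mu(x_s)-E\mu(x_s)$. Since $\mu$ has bounded variation, the sample means of $a_s$ and $a_s^2$ are within $CD/\sqrt k$ of their expectations. Given $X$, the inputs occur in uniformly random order.

(a) Suppose bounded numbers $a_1,\dots,a_n$ with average $\bar a$ are put in uniformly random order. For fixed weights $u_s$,

$$\Big\|\sum u_sa_s\Big\|_8\le C\Big(\sum u_s^2\Big)^{1/2}(1+\sqrt n|\bar a|). \tag{$*$}$$

To see this, reveal the values in order of decreasing $|u_s|$. A transposition bounds the martingale increments by $C|u_s|$, and Azuma's inequality applies. The mean is $\bar a\sum u_s$.

Now let $u_s$ be the integral of $\phi$ over the spacing ending at $x_s$, so that $\langle\zeta,\phi\rangle=\sum u_s\eta_s$. By Minkowski's inequality, it suffices to bound $\sum_su_se_{s-i}$ and $\sum_su_sa_{s-i}$ uniformly in $i$. The Marcinkiewicz–Zygmund inequality handles the first sum, and the terms $s\le i$ of the second.

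Split the remaining times into two classes by the parity of $\lfloor s/i\rfloor$. Each class $T$ is disjoint from $T'=T-i$. Condition on $X$ and on the inputs at times outside $T'$. The weights $u_s$, $s\in T$, are then fixed. By $(*)$, the sum over $T$ has conditional norm at most

$$C\sqrt{V(\phi)}\,\Big(1+|T'|^{-1/2}\Big|\sum_{s\in T'}a_s\Big|\Big).$$

A second use of $(*)$, given only $X$, bounds the norm of the last factor by $C(1+D)$.

(b) The times $s,s'$ of two distinct ranks $l,l'$ form a uniformly random pair. Thus $|E(z_sz_{s'}\mid X)|\le C/k$. For fixed lags $i,i'\ge1$, each of the coincidences $s-i=s'-i'$, $s-i=s'$ and $s'-i'=s$ has probability at most $1/(k-1)$.

Outside these coincidences, $a_{s-i}a_{s'-i'}$ has mean zero if an index is nonpositive. Otherwise it is a product of two draws without replacement from the other $k-2$ values. Summing over the lags, and arguing likewise for a single rank, gives

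$$|E(\eta_{[l]}\eta_{[l']}\mid X)|\le\frac{C(1+D^2)}k,\qquad|E(\eta_{[l]}^2\mid X)-v|\le\frac{C(1+D^2)}{\sqrt k}.$$

The matrix $W_{ll'}=\sum_j\int_{I_l}\phi_j\int_{I_{l'}}\phi_j$ is positive semidefinite, with trace $Z\le1$. For every sign vector $\sigma$ we have $\sigma^TW\sigma\le\|\sum\sigma_l1_{I_l}\|^2\le1$. Cauchy–Schwarz therefore gives $\sum_{l'}|W_{ll'}|\le\sqrt{W_{ll}}$, and so $\sum_{l,l'}|W_{ll'}|\le\sqrt{kZ}$. The two covariance bounds now imply (b). ∎

From (a) and (10), for nonrandom $\phi$,

$$\|\langle\zeta,\phi\rangle\|_8+\|\langle\xi,\phi\rangle\|_8\le C\|\phi\|/\sqrt k,\qquad E\|\xi\|^2\le C/k. \tag{11}$$

### B. Reduction to a Weighted Count

Complete the system to a basis, never selecting the added functions. Put $\delta=1/\lfloor k/L^4\rfloor$ and $\epsilon^2=2L^{18}/k$.

*Lemma 2:* There are an event $\mathcal G$ with $P(\mathcal G)\to1$ and, on $\mathcal G$, a random partition of $[0,1]$ into intervals $Q$ of length at most $2\delta$, neither depending on $t$ or $q$, with the following property. If

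$$w_j^2=\sum_Q\frac1{|Q|}\Big(\int_Q\psi_j\Big)^2,\qquad N(f)=\sum_j\min\{w_j^2,\langle f,\psi_j\rangle^2/\epsilon^2\}, \tag{12}$$

then

$$E[1_{\mathcal G}N(f_{t,q})]\le(1+o(1))\frac{k\,\mathrm{MISE}}{2v}+o(L).$$

*Proof:* Put $\beta_j=\langle f_{t,q},\psi_j\rangle$, $\zeta_j=\langle\zeta,\psi_j\rangle$ and $V_j=V(\psi_j)$. For every selection,

$$\|\hat\mu-\mu\|^2\ge\sum_j\min\{\beta_j^2,\langle\zeta+\xi,\psi_j\rangle^2\}.$$

Minkowski's inequality and (11) give

$$E\sum_j\min(\beta_j^2,\zeta_j^2)\le(1+o(1))\mathrm{MISE}+o(L/k).$$

For $V_j>0$ put $\vartheta_j=\min\{1,\beta_j^2/(LV_j)\}$. Then

$$\min(\beta_j^2,\zeta_j^2)\ge\vartheta_j\min(LV_j,\zeta_j^2)\ge\vartheta_j\big(\zeta_j^2-\zeta_j^4/(LV_j)\big).$$

Let $Z=\sum\min(V_j,\beta_j^2/L)$ and $\Omega=\{D\le L^{1/8}\}$. Apply Lemma 1, with $\phi_j=\sqrt{\vartheta_j}\psi_j$ in part (b). On $\Omega$, the right sides have total conditional mean at least $vZ-CL^{-1/2}Z-CL^{1/4}\sqrt{Z/k}$. Since $L^{1/4}\sqrt{Z/k}\le L^{-1/4}Z+L^{3/4}/k$,

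$$vE[1_\Omega Z]\le(1+o(1))\mathrm{MISE}+o(L/k). \tag{13}$$

From now on include the last spacing in each $V_j$. This increases $Z$ by at most $|I_{k+1}|$, so (13) remains valid.

It remains to bound truncated means of $V_j$ from below, although $\psi_j$ may have narrow spikes. Call the first $\lceil k/L\rceil$ inputs *early*. Let $E'$ and $P'$ denote conditioning on them, and let $n$ be the number of other inputs. Define $\mathcal G$ by three conditions:

- every interior point $i\delta$ has an early input within $\delta/4$;
- every interval $[i\delta,(i+1)\delta]$ has at most $2L^3$ early inputs;
- $P'(\Omega^c)\le L^{-17}$.

Chernoff's and Markov's inequalities give $P(\mathcal G)\to1$. Partition $[0,1]$ at the early inputs nearest to the interior points $i\delta$. Each cell $Q$ has length in $[\delta/2,2\delta]$, and the other early inputs cut it into at most $CL^3$ pieces.

Fix $j$ with $w_j>0$, and put $d_Q=\int_Q\psi_j$. On each $Q$, clip the primitive of $\psi_j$ to the interval between its two endpoint values. Call the result $\Phi$, and let $\tilde V$ be the sum of its squared increments over all spacings. Then $\tilde V\le V_j$.

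A piece $[a,b]\subset Q$ contributes

$$\int_a^b\!\!\int_a^b\Phi'(x)\Phi'(y)(1-|x-y|)^n\,dx\,dy$$

to $E'\tilde V$, and this kernel is positive semidefinite. Let $\varrho$ have density $(n+1)/2$ on $[a,b]$ and mass $1/2$ at each endpoint. Its potential on $[a,b]$ is

$$U(x)=\int(1-|x-y|)^nd\varrho(y)=1+\tfrac12u(x-a)+\tfrac12u(b-x),\qquad u(r)=r(1-r)^n.$$

We have $0\le U-1\le1/n$, and the variation of $U$ is at most $2/n$. Integration by parts shows that $\int_a^b\Phi'U$ is within $3|d_Q|/n$ of $\Phi(b)-\Phi(a)$. Also, $\int U\,d\varrho\le(1+1/n)(1+(n+1)(b-a)/2)$.

Apply Cauchy–Schwarz for the kernel on each piece, and then to the sum over the pieces of $Q$. This gives

$$E'\tilde V\ge\sum_Q\frac{d_Q^2(1-CL^3/n)^2}{(1+1/n)(CL^3+(n+1)|Q|/2)}\ge(1-o(1))\bar V,\qquad\bar V=\frac{2w_j^2}k.$$

Each increment in $Q$ is at most $|d_Q|$ in size. The number of spacings in $Q$ has conditional $L_2$ norm at most $CL^4$. Hence $E'\tilde V^2\le CL^{16}\bar V^2$, and

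$$E'[1_\Omega\min(\tilde V,L^{17}\bar V)]\ge E'\tilde V-\frac{E'\tilde V^2}{L^{17}\bar V}-\big(E'\tilde V^2\,P'(\Omega^c)\big)^{1/2}\ge(1-o(1))\bar V.$$

Since $\min(x,b)\ge\min(1,b/c)\min(x,c)$, it follows that

$$E'[1_\Omega\min(V_j,\beta_j^2/L)]\ge(1-o(1))\min(\bar V,\beta_j^2/L^{18}).$$

Sum over $j$ and use (13). ∎

### C. The Uncertainty Inequality

*Lemma 3:* Let $F\in H^1(\mathbb R)$ have compact support and $\|F'\|\le w$. Let $|A|=a$ and $r=\|F1_{A^c}\|$. Then $\|F\|\le aw+r$. For every $\gamma>0$ there is $\rho\in(0,1)$, depending only on $\gamma$, such that:

(a) if $r\le\rho aw$, then $\mathcal E(F)\le(\kappa_1+\gamma)aw^2$;

(b) if also $|\int_AF|\le\rho a^{3/2}w$, then $\mathcal E(F)\le(\kappa_2+\gamma)aw^2$.

*Proof:* Since $\|F\|_\infty^2\le\|F\|w$, we have $\|F\|^2\le aw\|F\|+r^2$. This proves the first claim and settles the case $aw=0$. Otherwise rescale so that $a=w=1$.

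Put $F_0=\operatorname{sgn}(F)(|F|-\sqrt\rho)_+$. Then $|\{F_0\ne0\}|\le1+\rho$ and $\|F-F_0\|^2\le2\rho$. Both $F_0$ and $F-F_0$ have derivatives of norm at most one. Thus $\mathcal E(F-F_0)\le\pi\sqrt{2\rho}$, and (2) applied to $F_0$ gives (a) for small $\rho$.

Under (b), $|\int F_0|\le3\sqrt\rho$. Subtract from $F_0$ a tent function with the same integral and base length $\rho^{1/6}$. Its $H^1$ norm is $O(\rho^{1/4})$. The definition of $\kappa_2$ applies to the difference and gives (b). ∎

Put $h_t=1_{[0,t]}-t$ and $h(x)=\frac12-x$, so that $h=\int_0^1h_t\,dt$.

*Lemma 4:* Let $\{\psi_j\}$ be a Parseval frame of $L_2[0,1]$, and put $B_j(t)=\langle h_t,\psi_j\rangle$. Suppose that $F_j\in H_0^1[0,1]$, $\|F_j'\|\le w_j$ and $\sum\|F_j-B_j\|^2\le\epsilon^2$, where $1/k\le\epsilon^2\le2L^{18}/k$. Define $N$ as in (12) with these $w_j$, and put $\bar N=\int_0^1N(h_t)dt$. Then

$$\bar N\ge(c_1-o(1))L.$$

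If also $N(h)\le L^2$, then $\bar N\ge(c_2-o(1))L$.

*Proof:* We may assume $\bar N\le c_2L$. Let $A_j=\{t:|B_j(t)|>\epsilon w_j\}$, $a_j=|A_j|$ and $r_j=\|F_j1_{A_j^c}\|$. Then

$$\sum a_jw_j^2\le\bar N,\qquad\sum r_j^2\le2\epsilon^2(\bar N+1)\le k^{-1+o(1)}.$$

Fix $\gamma\in(0,1/4)$, take $\rho$ from Lemma 3, and let $\mathcal J_1=\{j:r_j\le\rho a_jw_j\}$. Outside $\mathcal J_1$ we have $\|F_j\|\le(1+1/\rho)r_j$. For $\gamma<s<1$ define

$$\mathcal E_s(F)=\int_{k^\gamma}^{k^s}\omega|\hat F|^2d\omega\le\pi\min\{k^s\|F\|^2,\ k^{-\gamma}\|F'\|^2\}. \tag{14}$$

Parseval's identity gives

$$\sum_j|\hat B_j(\omega)|^2=\omega^{-2}\Big(1-\Big|\int_0^1e^{-i\omega x}dx\Big|^2\Big),$$

so $\sum\mathcal E_s(B_j)=(s-\gamma)L+o(1)$. By (14), the differences $F_j-B_j$, and the $F_j$ outside $\mathcal J_1$, have total $\mathcal E_s$ tending to zero. Hence

$$\sum_{j\in\mathcal J_1}\mathcal E_s(F_j)=(s-\gamma)L+o(L). \tag{15}$$

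Take $s=1-\gamma$ and apply Lemma 3(a). Since $\gamma$ is arbitrary, the first claim follows.

Now suppose $N(h)\le L^2$, and take $s=1/2-\gamma$. Let $\mathcal J_2\subset\mathcal J_1$ consist of the indices satisfying the condition in Lemma 3(b). Put $m_j=\int B_j=\langle h,\psi_j\rangle$. We split $\mathcal J_1\setminus\mathcal J_2$ into two groups.

The indices with $|m_j|>\epsilon w_j$ have $\sum w_j^2\le L^2$. By (14), they contribute $o(1)$ to (15).

The other indices have $\sum m_j^2\le\epsilon^2L^2$. Since $|\int_{A_j}F_j|\le|m_j|+\|F_j-B_j\|+r_j$, the squares of these integrals sum to at most $k^{-1+o(1)}$. Moreover,

$$\|F_j\|^2\le4a_j^2w_j^2\le\frac4\rho\Big|\int_{A_j}F_j\Big|\sqrt{a_j}\,w_j.$$

By Cauchy–Schwarz, their squared norms sum to at most $k^{-1/2+o(1)}$. They too contribute $o(1)$ to (15).

Thus $\sum_{\mathcal J_2}\mathcal E(F_j)\ge(1/2-2\gamma)L-o(L)$, while $\sum_{\mathcal J_1}\mathcal E(F_j)\ge(1-2\gamma)L-o(L)$. Lemma 3 yields

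$$\frac{\bar N}L\ge\frac{1-2\gamma}{\kappa_1+\gamma}+\Big(\frac1{\kappa_2+\gamma}-\frac1{\kappa_1+\gamma}\Big)\Big(\frac12-2\gamma\Big)-o(1).$$

Let $\gamma\to0$. ∎

### D. Completion of the Proof

It suffices to consider a subsequence with $k\mathcal R_k=O(L)$. On $\mathcal G$, let $F_j$ interpolate $B_j$ linearly on the partition of Lemma 2. Then $\|F_j'\|\le w_j$. The sum $\sum_j|F_j(t)-B_j(t)|^2$ is the squared distance from $1_{[0,t]}$ to the functions constant on the cells. It is at most $2\delta\le\epsilon^2$, so Lemma 4 applies.

Since $h_t=f_{t,-t}$, Lemma 2 gives

$$E[1_{\mathcal G}\bar N]\le(1+o(1))k\mathcal R_k/2+o(L).$$

This proves the theorem for $p=1$.

For $p\ge2$, the function $h_t+h$ is also admissible, and $N(h)\le2N(h_t)+2N(h_t+h)$. Integrating over $t$ gives $E[1_{\mathcal G}N(h)]=O(L)$. Hence $N(h)\le L^2$ with probability tending to one, and the second part of Lemma 4 completes the proof. ∎

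*Remark 3:* For Haar functions with support length at least $k^{-1+\gamma}$, we have $w_j\to1$ uniformly. Also $|B_j(t)|>\epsilon$ on all but a vanishing fraction of each support. Thus $\bar N\ge(1-\gamma-o(1))\log_2k$ for every $\gamma>0$. For the Haar system, Lemma 2 therefore gives $\liminf k\mathcal R_k/L\ge2/\ln2$.

## Appendix B: Proof of Theorem 2

Constants may now depend on $\gamma$.

### A. The Wavelets

A near-maximizer $F$ in (2) can be approximated in $H^1$ by smooth functions compactly supported in $\{F\ne0\}$. A small correction preserves a zero integral. This gives (6), with room to spare.

To obtain the higher moments for $p\ge3$, take a smooth bump $J$ with integral one and very short support. Add $\sum_{r=1}^{p-1}d_rJ(x-rR)$ to $G_2$, choosing the $d_r$ so that the sum is orthogonal to $(x/R)^n$ for $0\le n\le p-2$.

As $R\to\infty$, the matrix of these equations tends to the Vandermonde matrix $(r^n)$. Their right sides tend to zero, because $\int G_2=0$. Hence $d_r\to0$, and (6) survives after normalization. The derivative $g_2$ now has $p$ vanishing moments.

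By Plancherel's theorem in $b$, the left side of (7) is the quadratic form of the Fourier multiplier

$$E\theta_1(Y_1/|\omega|)+E\theta_2(Y_2/|\omega|).$$

For $p\ge2$ this equals $P(Y_1Y_2\le|\omega|/\sqrt k)+P(Y_1Y_2>|\omega|/\sqrt k)=1$. It also equals one for $p=1$, so (7) holds.

For $p\ge2$, the bounds $|\hat g_2(u)|\le Cu^2$ and $EY_1<\infty$ give $\theta_1(a)\le C(a\sqrt k)^{-4}$ and $\theta_2(a)\le Ca\sqrt k$. Therefore

$$\int_{1/k}^{C}\theta_i(a)\frac{da}a\le\frac L2+O(1),\qquad\int_0^\infty\theta_1(a)\,a\,da\le\frac Ck. \tag{16}$$

### B. Retained and Omitted Terms

Put $n(S)=\sum_{j\in S}\|\phi_j\|^2$ and $d(t,\tau)=\min\{|t-\tau|,1-|t-\tau|\}$. Let $r(\tau)$ be the supremum of $\sum_{j\notin S(\tau)}\langle f_{\tau,q},\phi_j\rangle^2$ over polynomials $q$ of degree less than $p$ with $|q|,|q'|\le q_0+1$.

*Lemma 5:* For grid points $\tau$ and $\tau_0$:

(a) if $\tau\in[\ell,1-\ell]$, then $n(S(\tau))\le(c_p+\gamma)L+C\ln L$ and $r(\tau)\le C/k$;

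(b) in all cases, $n(S(\tau))\le CL$ and $r(\tau)\le CL/k$;

(c) if $\tau_0\in[2\ell,1-2\ell]$, then $n(S(\tau)\setminus S(\tau_0))\le C\ln(2+kd(\tau,\tau_0))$.

*Proof:* If $H_\alpha$ contains $0$ or $1$, then $\|\Pi g_\alpha\|^2\le C\min(1,a/\ell,1/a)$. The bound $a/\ell$ holds because $\mathcal F$ has only one polynomial piece on each end interval. These $\alpha$ contribute $O(\ln L)$ to $n$.

(a) At scale $a$, the condition $\tau\in b+aA_i$ selects a set of $b$ of measure $a|A_i|$. The bound on $n$ follows from (6) and, for $p\ge2$, from (16).

For an omitted $\alpha$ with $H_\alpha\subset(0,1)$,

$$\langle f_{\tau,q},g_\alpha\rangle=\sqrt a\,G_i((\tau-b)/a)+\langle q,g_\alpha\rangle.$$

The first term vanishes unless $a<1/k$, and its square integrates to $O(1/k)$. The second vanishes if $i=2$ or $p=1$. Otherwise it is $O(a^{3/2})$, and its square integrates to $O(1/k)$ by (16). Omitted Alpert coefficients are zero.

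(b) Let $\tau\notin[\ell,1-\ell]$. The retained parameters contribute $O(L)$ to $n$, and at most $pK$ Alpert functions are retained.

The function $\Pi f_{\tau,q}$ is bounded, and its only possible interior breakpoint is $\ell$ or $1-\ell$. Its slope is $O(1/\ell)$ on one end interval and $O(1)$ elsewhere. Omitted $\alpha$ whose hull meets the breakpoint have $a<1/k$ and contribute $O(1/k)$. The others contribute $O(1/(k\ell))$, as in (a).

(c) If $d=d(\tau,\tau_0)\ge\ell$, use (b). Otherwise $\tau\in[\ell,1-\ell]$ and $d=|\tau-\tau_0|$. At scale $a$, the two sets of translations differ in measure by at most $C\min(a,d)$. Integrate against $da/a^2$ over $a\ge1/k$. ∎

### C. Locating the Jump

Put $u_\tau=(I-P_0)(1_{[0,\tau]}-1_{[0,t]})$. The rule (9) minimizes $\|u_\tau\|^2-2\langle\zeta+\xi,u_\tau\rangle$.

We have $\|u_\tau-u_{\tau'}\|^2\le d(\tau,\tau')$ and $\|u_\tau\|^2\ge d(t,\tau)/C$. For small $d$, the second bound follows from $\|P_01_A\|\le C|A|$. For the remaining $d$ it follows by compactness, since a nontrivial indicator is not a polynomial.

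By (11) and dyadic chaining,

$$\Big\|\sup_{d(t,\tau)\le s}|\langle\zeta+\xi,u_\tau\rangle|\Big\|_8\le C\sqrt{s/k}\sum_{i\ge0}2^{i/8-i/2}\le C\sqrt{s/k}.$$

Let $\tau_0$ be the grid point nearest to $t$. Suppose that $s\le d(t,\hat\tau)\le2s$, with $ks$ above a large constant. Comparison with $\tau_0$ forces the supremum over radius $2s$ to exceed $s/C$. Markov's inequality and summation over dyadic $s$ give

$$P(d(t,\hat\tau)\ge s)\le C(1+ks)^{-4}. \tag{17}$$

### D. The Error

By orthonormality,

$$\|\hat\mu-\mu\|^2=\operatorname{dist}^2\big(f_{t,q},\operatorname{span}\{\psi_j:j\in\hat S\}\big)+\sum_{j\in\hat S}\langle\zeta+\xi,\psi_j\rangle^2. \tag{18}$$

For some $q'\in\{q,q\pm1\}$ we have $\|f_{t,q}-f_{\hat\tau,q'}\|^2=d(t,\hat\tau)$. Members of $\mathcal F^+$ have the same coefficients against $\psi_j$ and $\phi_j$. Thus the first term of (18) is at most $2d(t,\hat\tau)+2r(\hat\tau)$.

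For the second term, Bessel's inequality and the choice of the $\chi_n$ give

$$E\sum_j\langle\xi,\psi_j\rangle^2\le\frac Ck,\qquad E\sum_j\langle\zeta,\psi_j-\phi_j\rangle^2\le\frac4{k^3}E\Big(\sum_l|\eta_{[l]}|\Big)^2\le\frac Ck.$$

It remains to bound $E\sum_{\hat S}\langle\zeta,\phi_j\rangle^2$. By (11), (17) and Cauchy–Schwarz,

$$E\big[1_{\{\hat\tau=\tau\}}\langle\zeta,\phi_j\rangle^2\big]\le\frac{C\|\phi_j\|^2}{k(1+kd(t,\tau))^2}. \tag{19}$$

Suppose first that $\tau_0\in[2\ell,1-2\ell]$. By (17) and Lemma 5, the first term of (18) has mean $O(1/k)$. By (19) and Lemma 5(c), the indices in $\hat S\setminus S(\tau_0)$ contribute $O(1/k)$. Finally, Lemma 1(b) and (10) give

$$E\sum_{j\in S(\tau_0)}\langle\zeta,\phi_j\rangle^2\le\frac{2v\,n(S(\tau_0))+C\sqrt{n(S(\tau_0))}}k.$$

Lemma 5(a) and Minkowski's inequality yield $\mathrm{MISE}\le2v(c_p+\gamma+o(1))L/k$, uniformly in these $t$ and in $q$.

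The remaining $t$ form a set of measure $O(1/L)$. For them, (19) and Lemma 5(b) give $\mathrm{MISE}\le CL/k$. Integration over $t$ proves the theorem. ∎

*Proof of Corollary 1:* For the lower bound, apply Lemma 4 to $\{\phi_j\}$ with $F_j=B_j$, $w_j=\|\phi_j\|$ and $\epsilon^2=1/k$. For $p\ge2$, bound $N(h)$ as in Appendix A-D.

For the upper bound, complete the frame of Step 3 by an orthonormal basis of $(\mathcal F^+)^\perp$. The integrand is then at most $n(S(\tau_0))/k+2r(\tau_0)+2|t-\tau_0|$. Apply Lemma 5 and let $\gamma\to0$. ∎
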